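# The Number of $t$-Spanning Motion Primitives Needed for Lattices in Carnot Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of motion primitives $t$-spans a state lattice if it reaches every state at no more than $t$ times the optimal cost. This paper studies how fast the smallest such set grows as $t=1+\varepsilon$ tends to one. We consider driftless robots whose state space is a Carnot group, with sub-Riemannian length as the cost and no obstacles. For every fixed lattice subgroup of such a robot with at least two inputs, the number of primitives lies between $\varepsilon^{-Q/4}$ and $\varepsilon^{-Q}$ up to constant factors, where $Q$ is the Hausdorff dimension. Neither coefficient of $Q$ can be improved over this class. For the chained form with $n$ states, which is the normal form of a car with trailers, we show that the lattice generated by unit motions has exponent $n^2/6+O(n)$. If paths between the same lattice states may pass through a periodic set of auxiliary states, then the exponent is $\Theta(n)$. The design of the lattice therefore decides whether the exponent is quadratic or linear in the number of states.

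## I. Introduction

A state lattice can be built in two ways. One can fix a regular set of states and solve steering problems between them [2], or fix a few basic motions and keep every state that they generate [5], [6]. In both cases the planner searches a graph whose edges are copies of finitely many motion primitives. More primitives give cheaper paths but a slower search.

Pivtoraiko and Kelly [3] formalized this trade-off by asking for the smallest set of primitives that reaches every state within a factor $t$ of its optimal cost. Botros and Smith [1] posed this minimum $t$-spanning control set (MTSCS) problem for lattices generated inside a group of rigid motions. They proved it NP-hard, solved small instances by integer programming, and left open how the lattice should be chosen for a given robot. In [4] they extended the method to lattices with several starting states. These works compute control sets, but do not say how large an optimal one must be.

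Size bounds are available for straight-line motion. The authors of [9] study how well a square neighborhood in $\mathbb Z^2$ approximates Euclidean distance. Tóth [10] shows that $\Omega(\varepsilon^{-1/2})$ vectors of $\mathbb Z^2$ are unavoidable at $t=1+\varepsilon$. Le and Solomon [11] show that worst-case point sets in $\mathbb R^d$ need about $\varepsilon^{-(d-1)}$ edges per point, and that Steiner points halve this exponent. For nonholonomic robots, the Hausdorff dimension $Q$ enters the analysis of connection radii [12], and spanners for doubling metrics have $\varepsilon^{-O(Q)}$ edges per point [13]. These constructions keep many redundant edges, so they leave open whether an optimal control set must depend on $Q$ at all.

We study this question in Carnot groups, the standard local models of driftless nonholonomic systems. The definitions of [1] carry over because they rest on the group law. The main example is the chained form with $n$ states [7], to which a car with trailers can be converted locally [8], and whose quantized motions generate a lattice [5], [6]. It has $Q=1+n(n-1)/2$. Throughout, the workspace is unbounded and free of obstacles, the cost is the integral of the Euclidean norm of the model's inputs, and the lattice is fixed while $\varepsilon\to0$. Let $N(\varepsilon)$ be the size of a MTSCS at $t=1+\varepsilon$.

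This paper makes three contributions. First, every lattice in every Carnot group with at least two inputs satisfies
$$\varepsilon^{-Q/4}\lesssim N(\varepsilon)\lesssim\varepsilon^{-Q}$$
(Theorem III.1). The content is the lower bound, which shows that no pruning removes the dependence on $Q$. Section VI shows that the coefficients $1/4$ and $1$ are best possible.

Second, for the chained form and the lattice generated by its unit motions,
$$\varepsilon^{-(n^2-3n+4)/6}\lesssim N(\varepsilon)\lesssim\varepsilon^{-(n^2+3n+2)/6}$$
(Theorem IV.1). The exponent is thus asymptotic to $Q/3$.

Third, this quadratic exponent can be avoided. Suppose that paths may use periodically placed auxiliary states, with the guarantee still required between all states of the original lattice. The least total number of primitives then satisfies
$$\varepsilon^{-(n-3)/16}\lesssim N_{\rm aux}(\varepsilon)\lesssim\varepsilon^{-n}\log(1/\varepsilon)$$
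(Theorem V.1). In contrast with the factor of two in [11], the exponent improves by a factor that grows linearly with $n$.

## II. Background and Problem Statement

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on the group and the lattice, and $A\asymp B$ if also $B\lesssim A$. The parameter $\varepsilon>0$ is always sufficiently small.

### A. Preliminaries on Carnot Groups

A *Carnot group* is a simply connected Lie group $G$ whose Lie algebra is $V_1\oplus\dots\oplus V_s$, with $[V_1,V_j]=V_{j+1}$, $V_s\ne0$ and $V_{s+1}=0$. We identify $G$ with its Lie algebra by the exponential map, and $V_1$ with Euclidean $\mathbb R^m$. The identity is $e$.

A *motion* is an absolutely continuous curve $\gamma$ whose input $u=\gamma^{-1}\dot\gamma$ lies in $V_1$. Its length is $\int|u|$. The cost $c(g)$ is the least length of a motion from $e$ to $g$, and $d(g,g')=c(g^{-1}g')$. The projection $\pi:G\to V_1$ is a homomorphism, and $\pi\gamma$ has velocity $u$. The dilation $\Delta_r$ multiplies $V_j$ by $r^j$. It scales cost by $r$ and volume by $r^Q$, where
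$$Q=\sum_j j\dim V_j .$$

We use three known facts (see [14] for background).

1. Each covector $\lambda=(\lambda_1,\dots,\lambda_s)$ defines a *normal geodesic* $\gamma_\lambda$ from $e$ by $\langle u(\tau),X\rangle=\lambda(\mathrm{Ad}_{\gamma_\lambda(\tau)}X)$ for $X\in V_1$. It is analytic in $(\lambda,\tau)$.
2. A state $g$ is *smooth* if it has a unique optimal motion, this motion is $\gamma_\lambda|_{[0,1]}$, and $\lambda$ is a regular point of $\lambda\mapsto\gamma_\lambda(1)$. We denote the motion by $\gamma_g$. The smooth states form an open dense set on which $c$ and $\lambda$ are analytic [15].
3. If $g$ is smooth and $0\le\alpha<\beta\le1$, then $\gamma_g(\alpha)^{-1}\gamma_g(\beta)$ is smooth. Uniqueness follows by splicing. Since $\gamma_g$ is analytic and not abnormal, it has no abnormal segment, and the ends of a proper subarc of such a minimizer are never conjugate [16, Appendix A].

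### B. State Lattices

**Definition II.1 (Lattice).** A *lattice* is a discrete subgroup $L\subset G$ with compact quotient.

By [17, Ch. 5], $\pi L$ is a lattice in $\mathbb R^m$. Moreover, $L$ contains an additive lattice $\Lambda_0$ of the Lie algebra that meets each $V_j\oplus\dots\oplus V_s$ in a lattice of full rank.

**Definition II.2 ($t$-spanning).** For $E\subseteq L$, let $d^E(g)$ be the least value of $\sum c(q_i)$ over all products $g=q_1\cdots q_r$ with $q_i\in E$. The set $E$ *$t$-spans* $L$ if $d^E(g)\le t\,c(g)$ for every $g\in L$.

**Definition II.3 (Augmented control set).** An *augmented control set* is a directed graph on a set $X$, with $L\subseteq X\subseteq G$, that is invariant under left multiplication by $L$. An edge $(g,g')$ costs $d(g,g')$. The *size* of the graph is the number of $L$-orbits of edges. It *$t$-spans* $L$ if each $g\in L$ is reached from $e$ by a path of cost at most $t\,c(g)$.

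This is a lattice with several starting states as in [3], [4], except that the guarantee is required only between states of $L$. The size counts the primitives of all starting states together, so it is also the number of edges per state of $L$. The case $X=L$ is Definition II.2.

### C. The Minimum $t$-Spanning Control Set Problem

**Problem II.4.** Given $(G,L)$, determine the growth as $\varepsilon\to0$ of the least size $N(\varepsilon)$ of a set that $(1+\varepsilon)$-spans $L$, and of the least size $N_{\rm aux}(\varepsilon)$ of an augmented control set that does so.

A standard connection-radius argument reduces the problem to goals of bounded cost.

**Lemma II.5.** For some $R_\varepsilon\asymp1/\varepsilon$, the set $\{g\in L:c(g)\le R_\varepsilon\}$ $(1+\varepsilon)$-spans $L$. It has $\lesssim\varepsilon^{-Q}$ elements.

*Proof.* Let every state be within distance $\rho$ of $L$. Cut a long optimal motion into pieces of length between $2\rho/\varepsilon$ and $4\rho/\varepsilon$, and move each cut point to a nearest state of $L$. The cost of each piece grows by at most $2\rho$. The count follows by comparing volumes. ∎

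## III. Size of a MTSCS in a Carnot Group

**Theorem III.1.** For every lattice in every Carnot group with $m\ge2$,
$$\varepsilon^{-Q/4}\lesssim N(\varepsilon)\lesssim\varepsilon^{-Q}.$$

As in the empty-ellipse criterion of [10], we look for goals whose near-optimal motions meet few lattice states. We first confine these motions to a thin tube.

**Lemma III.2.** Let $g$ range over a fixed compact set of smooth states. If a constant-speed motion $\gamma:[0,1]\to G$ from $e$ to $g$ has length at most $(1+\varepsilon)c(g)$, then $|\gamma(\tau)-\gamma_g(\tau)|=O(\sqrt\varepsilon)$ for all $\tau$.

*Proof.* By compactness and uniqueness of optimal motions, $\gamma$ is uniformly close to $\gamma_g$ when $\varepsilon$ is small. By Fact 3, the last two thirds of $\gamma$ lie in a fixed compact set of smooth states. There the gradient $v$ of $c$ along the input directions is a smooth unit vector field.

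Parametrize by arclength. The first third of $\gamma$ raises $c$ by at most its own length. Hence, over the last two thirds,
$$\tfrac12\int|u-v(\gamma)|^2=\int\big(1-\langle u,v(\gamma)\rangle\big)\le\varepsilon c(g).$$
The optimal motion solves $u=v(\gamma)$. Cauchy–Schwarz and Gronwall's inequality, applied backwards from $g$, give the claim on the last two thirds. The same argument with $d(\cdot,g)$ gives it on the first two thirds. ∎

Next we find a way to move the goal that fixes its projection and sweeps the projected curve sideways.

**Lemma III.3.** Let $s\ge2$. There are a smooth state $g_0$, a unit vector $a\in V_1$, and vectors $Y\in V_1$ and $Z\in\ker\pi$ with the following properties. For $g$ near $g_0$, the curve $\pi\gamma_g$ has velocity close to $a$, so it has an analytic parametrization $p(g,\tau)$ with $\langle p(g,\tau),a\rangle=\tau\langle\pi g,a\rangle$. For all such $g$ and all $Z'\in\ker\pi$ near $Z$, the derivative in $g$ along $Z'$ satisfies
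$$|\partial_{Z'}p|\lesssim\tau(1-\tau)\lesssim\langle\partial_{Z'}p,Y\rangle. \tag{1}$$

*Proof.* The covectors of smooth states form a nonempty open set. Choose one with $[\lambda_1,V_1]\neq0$, and dilate so that $a=\lambda_1$ has unit length. For $0<\theta<1$, the geodesic $\Delta_{1/\theta}\gamma_\lambda(\theta\tau)$ has covector $(\theta^{j-1}\lambda_j)_j$ and ends at a smooth state. Thus covectors of smooth states accumulate at $\lambda^*=(a,0,\dots,0)$, whose geodesic is a straight line.

Choose $\zeta\in V_2^*$ so that the vector $Y$ defined by $\langle Y,X\rangle=\zeta([a,X])$ is nonzero. Then $Y\perp a$. By Fact 1, the variation $(Y/2,-\zeta,0,\dots,0)$ of $\lambda^*$ varies the input by $(\frac12-\tau)Y$. It therefore varies $p$ by $\tau(1-\tau)Y/2$.

At $\lambda^*$, the derivative of the projected endpoint with respect to $\lambda_1$ is the identity. At a nearby covector we can thus adjust the first component of the variation slightly so that the projected endpoint is stationary. The variation of $p$ then vanishes at $\tau=0,1$, and its quotient by $\tau(1-\tau)$ is uniformly close to $Y/2$. Do this at the covector of a smooth state $g_0$, and let $Z$ be the resulting variation of the endpoint. Continuity gives (1). ∎

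For large $R$, put $L_R=\Delta_{1/R}L$ and $\Lambda_R=\Delta_{1/R}\Lambda_0$. For $g\in L_R$ near $g_0$, call $w\in\pi L_R$ a *$\sigma$-contact* of $g$ if
$$\tau(w):=\frac{\langle w,a\rangle}{\langle\pi g,a\rangle}\in(0,1)\quad\text{and}\quad|w-p(g,\tau(w))|\le\sigma .$$
Points of $\pi L_R$ are $\gtrsim1/R$ apart. So for $\sigma\le R^{-2}$, every contact has $\tau(1-\tau)\gtrsim1/R$.

**Lemma III.4.** Let $s\geq 2$. There are a ball $U$ about $g_0$ and constants $M$ and $\kappa\in(0,1]$ such that, for large $R$ and $\sigma=\kappa R^{-2}$, at least half of the goals in $U\cap\Lambda_R$ have at most $M$ $\sigma$-contacts. If $s\ge3$, one can take $M=0$.

*Proof.* Take a vector $hZ'\in\Lambda_R\cap\ker\pi$ with $|Z'|\asymp1$ and $h\lesssim R^{-2}$. Partition the points of $\Lambda_R$ in the doubled ball $2U$ into maximal progressions with step $hZ'$, and keep those that meet $U$. Each has length $\ell$ comparable to the radius of $U$. Together they have $\lesssim|U\cap\Lambda_R|$ members. It suffices to bound the average number of contacts along one progression, on which $\pi g$ is constant.

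Let $T$ be an interval of parameters. Suppose that, for each $\tau\in T$, we have $|\partial_{Z'}p|\lesssim\omega$ along the progression, and that $\partial_{Z'}p$ has a component $\gtrsim\omega$ in a fixed direction. The surface swept by the curves over $T$ is covered by $\lesssim(1+R|T|)(1+R\omega\ell)$ balls of radius $1/R$. This bounds the number of candidates $w$. Each candidate is a contact of $\lesssim1+\sigma/(\omega h)$ members. The average number of contacts with $\tau(w)\in T$ is therefore
$$\lesssim\frac h\ell\,(1+R|T|)(1+R\omega\ell)\Big(1+\frac\sigma{\omega h}\Big). \tag{2}$$

The lattice $\Lambda_R\cap\ker\pi$ has covering radius $O(R^{-2})$ in $\ker\pi$. We may thus take $h\asymp R^{-2}$ with $Z'$ close enough to $Z$ for (1). Split the possible contact parameters into $O(\log R)$ dyadic intervals on which $\tau(1-\tau)\asymp\omega\gtrsim1/R$. On a subinterval $T$ of one of them, (2) is $\lesssim|T|+1/(R\ell)$. Hence, for any fixed finite union of intervals $T_0$, the average number of contacts with $\tau(w)\in T_0$ is at most
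$$C|T_0|+o(1), \tag{3}$$
where $C$ does not depend on $\kappa$ or on how small $U$ is. Taking $T_0=[0,1]$ and applying Markov's inequality proves the first claim.

Now let $s\ge3$. Take a nonzero $Z'\in\Lambda_0\cap V_s$ and $h=R^{-s}$. The analytic function $\partial_{Z'}p(g_0,\cdot)$ is not identically zero, because the projected curve determines the endpoint smoothly and the endpoint moves with velocity $Z'$. So it has finitely many zeros. Surround them by a set $T_0$ with $C|T_0|\le1/8$.

After shrinking $U$, estimate (2) applies outside $T_0$ with $\omega\asymp1$ and constants depending on $T_0$. It gives $O(R^2(h+\sigma))=O(\kappa)+o(1)$. For small $\kappa$, the total average is below $1/2$. ∎

*Proof of Theorem III.1.* The upper bound is Lemma II.5.

If $s=1$, a $(1+\varepsilon)$-optimal path to $g$ uses a primitive within angle $O(\sqrt\varepsilon)$ of $g$. Lattice directions are dense in the sphere, so $N(\varepsilon)\gtrsim\varepsilon^{-(m-1)/2}\ge\varepsilon^{-m/4}$.

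Let $s\ge2$, and put $R=\eta\varepsilon^{-1/4}$ for a small constant $\eta$. Let $E$ $(1+\varepsilon)$-span $L_R$. Lemma III.4 provides $\gtrsim R^Q$ goals with at most $M$ contacts, which we call *good*. Since $\sqrt\varepsilon=\eta^2R^{-2}$, every state of $L_R$ within $O(\sqrt\varepsilon)$ of $\gamma_g$ projects to $0$, to $\pi g$, or to a contact. By Lemma III.2, this applies to all vertices of a shortest path in $E$ to $g$.

Suppose $s\ge3$ and $g$ is good. A vertex projecting to $0$ is reached at time $O(\sqrt\varepsilon)$, so its cost is $O(R^{-2})$. It must be $e$, because all other states of $L_R$ cost $\gtrsim1/R$. Likewise, a vertex projecting to $\pi g$ is $g$. Thus $g\in E$, and $|E|\gtrsim R^Q$.

Suppose $s=2$. Distinct states of $L_R$ in a bounded set are $\gtrsim R^{-2}$ apart in coordinates. Two states within $O(\sqrt\varepsilon)$ of $\gamma_g$ with the same projection are $O(\sqrt\varepsilon)$ apart, and so coincide. Hence, for any fixed implied constant and small enough $\eta$:

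$(\ast)$ If $g$ is good, at most $M+2$ states of $L_R$ lie within $O(\sqrt\varepsilon)$ of $\gamma_g$.

The path to a good goal $g$ therefore uses a primitive $q$ of cost at least $c(g)/(M+1)$. Assign $g$ to $q$.

Fix $q$, and translate the path of each goal assigned to it so that this edge starts at $e$. The path of $g$ now runs from a state $x_g$ to a state $x'_g$, with $g=x_g^{-1}x'_g$. By Lemma III.2 and Fact 3, $q$ is within $O(\sqrt\varepsilon)$ of the displacement along a subarc of $\gamma_g$, and these displacements lie in a fixed compact set of smooth states. The covector is a Lipschitz function near that set. Thus each $x_g\gamma_g$ follows, to within $O(\sqrt\varepsilon)$, an arc of the single normal geodesic that extends $\gamma_q$.

Choose the goal $g$ whose arc extends furthest backwards. For every goal $f$ assigned to $q$, the state $x_g^{-1}x_f$ lies within $O(\sqrt\varepsilon)$ of $\gamma_g$. By $(\ast)$, there are at most $M+2$ values of $x_f$. The same holds for $x'_f$. At most $(M+2)^2$ goals are assigned to $q$, and again $|E|\gtrsim R^Q$. ∎

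## IV. Size of a MTSCS for the Chained Form

The chained form with $n\ge3$ states is
$$\dot\xi_1=u_1,\qquad\dot\xi_2=u_2,\qquad\dot\xi_i=\xi_{i-1}u_1\quad(3\le i\le n).$$
Let $L_n$ be the lattice generated by applying one input at value $\pm1$ for unit time. Put $k=n-2$ and $K=k(k+1)/2$, so that $Q=K+n$.

**Theorem IV.1.** For the lattice $L_n$,
$$\varepsilon^{-(K+1)/3}\lesssim N(\varepsilon)\lesssim\varepsilon^{-K/3-n}.$$
The two exponents are $(n^2-3n+4)/6$ and $(n^2+3n+2)/6$.

### A. Properties of Chained-Form Motions

Let $P$ be the space of polynomials of degree at most $k$. A motion is described by the planar curve $(x,y)=(\xi_1,\xi_2)$, and its length is the Euclidean length of this curve. The *moment* of a curve is the functional $\mu(p)=\int p(x)\,dy$ on $P$. Its *range* is the set of its $x$-coordinates, and its *width* is the length of its range.

A curve from the origin that ends at abscissa $x$ has $\xi_{j+2}=\mu\big((x-\cdot)^j/j!\big)$. We may therefore write states as pairs $(x,\mu)$, with product
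$$(x,\mu)(x',\mu')=\big(x+x',\ p\mapsto\mu(p)+\mu'(p(\cdot+x))\big).$$
Then $L_n=\mathbb Z\times\Lambda$, where $\Lambda$ is generated by the evaluations at integers. By Newton's formula, the forward differences $\beta_0,\dots,\beta_k$ at any integer $i$ form a basis of $\Lambda$, dual to the polynomials $\binom{x-i}{j}$.

For an interval $I$, define $\|\mu\|_I=\max\{|\mu(p)|:p\in P,\ |p|\le1\text{ on }I\}$. A curve of length $R$ with range in $I$ has $\|\mu\|_I\le R$.

**Lemma IV.2.** Let $\nu$ be a functional on $P$.

(a) If $J\subseteq I$, then $\|\nu\|_J\lesssim(|I|/|J|)^k\|\nu\|_I$.

(b) If the range of a curve contains $J$, its moment can be changed by $\nu$ by inserting vertical segments of total length $\lesssim\|\nu\|_J$.

(c) There is $\theta\in P$ with $\int_Jp\theta=\nu(p)$ for all $p\in P$, and $\int_J\theta^2\lesssim\|\nu\|_J^2/|J|$.

(d) If $|I|\ge1$ and the $\beta_j$ are based at an integer of $I$, then $\|\sum z_j\beta_j\|_I\asymp\max_j|z_j|\,|I|^{-j}$.

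*Proof.* Lagrange interpolation at $k+1$ equally spaced points of $J$ gives (a). It also writes $\nu$ as a combination of evaluations at these points with coefficients $\lesssim\|\nu\|_J$, which gives (b). Part (c) follows from Riesz representation and $\max_Jp^2\lesssim|J|^{-1}\int_Jp^2$. For (d), use $|\binom{x-i}j|\lesssim|I|^j$ on $I$ and $|\beta_j(p)|\le\max_{[i,i+k]}|p^{(j)}|\lesssim|I|^{-j}\max_I|p|$. ∎

By the maximum principle (see [18]), an optimal curve parametrized by arclength satisfies
$$\dot y=F(x),\qquad\ddot x=-F(x)F'(x),\qquad\dot x^2+F(x)^2=1$$
for some $F\in P$. The abnormal minimizers are vertical segments, which correspond to $F=\pm1$.

We have $|F|<1$ in the interior of the range, since an interior point with $|F|=1$ would be an equilibrium. An optimal curve of positive width therefore contains a graph over the whole interior of its range. After reflecting $x$ if necessary, this graph is traversed from left to right, and
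$$y'=\varphi(F),\qquad\text{where }\varphi(v)=v/\sqrt{1-v^2}.$$

Suppose that we replace $y'$ by $y'+\theta$, where $\int p\theta=0$ for all $p\in P$. The final state is unchanged. Since $\sqrt{1+(y'+\theta)^2}\le\sqrt{1+y'^2}+F\theta+\theta^2/2$ and $\int F\theta=0$,
$$\text{the length grows by at most }\tfrac12\textstyle\int\theta^2. \tag{4}$$

### B. Unavoidable Primitives

The lower bound comes from long, shallow arcs that stay between two rows of the planar grid.

**Lemma IV.3.** For each large integer $R$ there is a set $\mathcal G_R$ of $\gtrsim R^K$ states $g=(R,\mu)\in L_n$ with the following properties.

(a) The state $g$ is reached by the graph of a function $y_g$ with $y_g(0)=y_g(R)=0$ and $y_g'=\varphi(F_g)$, where $F_g\in P$. On $[0,R]$ it satisfies $|Ry_g'(x)-2+4x/R|\le1/4$.

(b) Let $\varepsilon\le R^{-2}$. On any curve to $g$ of length at most $(1+\varepsilon)c(g)$, every subarc of length $\ell$ advances $x$ by at least $\ell-O(1/R)$ and satisfies
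$$\int|dy-\varphi(F_g)\,dx|\lesssim\sqrt{\varepsilon R\ell}. \tag{5}$$

*Proof.* Put $F(x)=f(x/R)/R$, where $f\in P$ and $|f(\xi)-2+4\xi|\le1/8$ on $[0,1]$. The graph with slope $\varphi(F)$ has
$$\mu\big((x/R)^j\big)=\int_0^1\xi^j\,R\varphi\big(f(\xi)/R\big)\,d\xi,\qquad0\le j\le k.$$
As $R\to\infty$, this function of $f$ converges in $C^1$ to a linear isomorphism. The attainable moments thus contain a $\|\cdot\|_{[0,R]}$-ball of fixed radius, whose center has $\mu(1)=\int_0^1(2-4\xi)\,d\xi=0$. By Lemma IV.2(d), this ball contains $\gtrsim R^K$ points of $\Lambda$ with $\mu(1)=0$. This proves (a).

The graph has length $\ell_0=R+O(1/R)$. A curve as in (b) therefore has $\int(ds-dx)=O(1/R)$. This proves the first assertion and keeps the curve in $-1\le x\le R+1$, where $F_g=O(1/R)$.

Let $v=(\sqrt{1-F_g^2},F_g)$, and let $u$ be the unit tangent of the curve. The integral
$$\int\langle u,v\rangle\,ds=\int_0^R\sqrt{1-F_g^2}\,dx+\mu(F_g)$$
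depends only on $g$. Evaluating it on the graph shows that it equals $\ell_0$. Hence $\frac12\int|u-v|^2ds\le\varepsilon\ell_0$. Since $|u_2-\varphi(F_g)u_1|\le2|u-v|$, Cauchy–Schwarz gives (5). ∎

*Proof of the lower bound in Theorem IV.1.* Let $R$ be large with $\varepsilon R^3\le\eta$, for a small constant $\eta$. Suppose that a $(1+\varepsilon)$-optimal curve to $g\in\mathcal G_R$ passes through a third lattice state, at the planar point $(x,y)\in\mathbb Z^2$. We may assume $x\le R/2$, since otherwise we argue from the other end.

The initial subarc has length $\ell\gtrsim1$, so Lemma IV.3(b) gives $x\ge1$ and $\ell\le2x$. By (5), $|y-y_g(x)|\lesssim\sqrt{\eta x}/R$. But Lemma IV.3(a) gives $3x/(4R)\le y_g(x)\le5/8$. Thus $0<y<1$, a contradiction.

Every $(1+\varepsilon)$-spanning set therefore contains $\mathcal G_R$. Summing over $R\le(\eta/\varepsilon)^{1/3}$ gives $\gtrsim\varepsilon^{-(K+1)/3}$ primitives. ∎

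### C. Constructing a Spanning Set

We now show that every optimal curve of width above $\varepsilon^{-1/3}$ can be split cheaply at a lattice state. The search for a grid point near a rational tangent follows an idea of Bambah and Chowla [19] for circles.

**Lemma IV.4 (Splitting).** Let $W\ge W_0$, where $W_0$ exceeds a sufficiently large constant. Suppose that $g\in L_n$ has an optimal curve of length $R$ and width $W$. Then $g$ is reached by a curve with the same range and of length $R+O(R/W_0^3)$ that passes through a state of $L_n$. This state cuts the curve into two pieces, each of width at least $W/W_0$.

*Proof.* Let $I$ be the range, and consider the graph $y'=\varphi(F)$ over its interior. Write $\max_I(1-F^2)=S^{-2}$, so that $S\ge1$. By Markov's inequality for polynomials, there is a closed interval $J$ in the interior of $I$, with $|J|\asymp W$, on which $1-F^2\ge S^{-2}/2$. On $J$ we have $\varphi'(F)\asymp S^3$, $|y'|\lesssim S$ and $ds/dx\ge S$. In particular, $S\lesssim R/W$.

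Let $J'$ be the middle third of $J$, and let $D\lesssim S$ be the length of the interval $y'(J')$. Since $F$ is a polynomial,
$$|y''|\lesssim S^3\max_J|F'|\lesssim S^3\,|F(J')|/W\lesssim D/W\quad\text{on }J.$$

Apply Dirichlet's theorem to the midpoint $v$ of $y'(J')$, with $q_0=\min(\lfloor\sqrt W\rfloor,\lceil2/D\rceil)$, where $2/0=\infty$. It gives coprime integers $b,q$ with $1\le q\le q_0$ and $|qv-b|\le1/q_0$. Put
$$\psi(x)=qy(x)-bx,\qquad\kappa=(1+D)/W.$$
Since $qD\le2+D$, we have $|\psi''|\lesssim\kappa$ on $J$. There is also $x_0\in J'$ with $|\psi'(x_0)|\lesssim W^{-1/2}$. Indeed, if $q_0\ge2/D$, then $b/q\in y'(J')$ and $\psi'$ has a zero. Otherwise $q_0=\lfloor\sqrt W\rfloor$, and we choose $x_0$ with $y'(x_0)=v$.

*Case 1: $\psi$ takes an integer value on $J'$.* We claim that there is $(x_2,y_2)\in\mathbb Z^2$, with $x_2$ within $\sqrt W$ of $J'$, such that $|y(x_2)-y_2|\lesssim\sqrt\kappa$. This is trivial if $\kappa>1$, so assume $\kappa\le1$.

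Let $x_1\in J'$ be a point nearest to $x_0$ at which $\psi$ is an integer. Between $x_0$ and $x_1$, the function $\psi$ stays in a unit interval. Integrate $|(\psi'^2)'|\lesssim\kappa|\psi'|$ up to $x_1$, starting from the last zero of $\psi'$ on the way, or from $x_0$ if there is none. This gives $|\psi'(x_1)|\lesssim\sqrt\kappa$.

The line $qy-bx=\psi(x_1)$ contains an integer point $(x_2,y_2)$ with $|x_2-x_1|\le q$. Then
$$|y(x_2)-y_2|=|\psi(x_2)-\psi(x_1)|/q\lesssim\sqrt\kappa+q\kappa.$$
Since $q^2\le W$ and $q^2D\le2q+2+D\lesssim W$, we have $q^2\kappa\lesssim1$. The claim follows.

Let $\mu_1$ be the moment of the curve up to the point of the graph above $x_2$. In the basis of Lemma IV.2(d) for $I$, replace its coordinate $\mu_1(1)=y(x_2)$ by $y_2$ and round the others. This gives $\mu_1+\nu\in\Lambda$ with $\|\nu\|_I\lesssim\sqrt\kappa+1/W\lesssim\sqrt\kappa$.

The point $x_2$ cuts $J$ into two intervals of length at least $|J|/4$. Apply Lemma IV.2(c) to $\nu$ on the left interval and to $-\nu$ on the right one. The perturbed curve passes through $(x_2,\mu_1+\nu)\in L_n$ and ends at $g$. By (4), its length grows by
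$$\lesssim\kappa/W\lesssim S/W^2\lesssim R/W^3.$$
Both pieces have width at least $|J|/4\ge W/W_0$.

*Case 2: $\psi$ takes no integer value on $J'$.* Then $\psi$ varies by less than one on $J'$. The mean value theorem gives $k+1$ points of $J'$, pairwise $\gtrsim W$ apart, at which $|y'-b/q|\lesssim1/(qW)$. The values of $F$ at these points differ by $\lesssim S^{-3}/(qW)$. By interpolation, $F$ varies by $\lesssim S^{-3}/(qW)$ on all of $I$.

Since $W$ is large, it follows that $1-F^2\asymp S^{-2}$ on $I$. So $\dot x$ never vanishes, the whole curve is a graph over $I=[0,W]$, and
$$|y'-b/q|\lesssim1/(qW)\quad\text{on }I.$$

Fix a positive integer $k_0$ such that all the polynomials $k_0\int_0^x\binom\xi j\,d\xi$, $j\le k$, have integer coefficients. Let $r$ be the least multiple of $k_0q$ with $r\ge W/W_0$. Then $r\le W/2$, and the segment of slope $b/q$ over $[0,r]$ has its moment in $\Lambda$.

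Set $\theta=b/q-y'$ on $[0,r]$. Its moment $\nu$ satisfies $\|\nu\|_I\lesssim r/(qW)$. Cancel $\nu$ on $[W/2,W]$ by Lemma IV.2(c). The new curve passes through a lattice state at $x=r$, and both pieces have width at least $W/W_0$. By (4), its length grows by
$$\lesssim\frac r{q^2W^2}\lesssim\frac1{WW_0}\le\frac R{W_0^3}.\qquad∎$$

*Proof of the upper bound in Theorem IV.1.* Put $W_0=\varepsilon^{-1/3}$. The set $E$ consists of two families and their inverses.

The first family contains all states of cost at most $R_\varepsilon$ that have an optimal curve of width at most $W_0$. By Lemma IV.2(d), it has $\lesssim W_0^{K+1}\varepsilon^{-(k+1)}$ members.

For the second family, take powers of two with $W_0\le\bar W\le\bar R\le4R_\varepsilon$. Put $I=[-\bar W,\bar W]$ and $J=I/W_0$. Choose $\mathcal N\subset\Lambda$ so that every $\mu\in\Lambda$ with $\|\mu\|_I\le\bar R$ is within $\|\cdot\|_J$-distance $\varepsilon\bar R$ of $\mathcal N$. By Lemma IV.2(d), it suffices to divide the range of the $j$th coordinate into $\lesssim W_0^j/\varepsilon$ intervals and take one lattice point from each occupied cell. Thus $|\mathcal N|\lesssim W_0^K\varepsilon^{-(k+1)}$. Include all $(x,\mu)$ with $x\in I\cap\mathbb Z$ and $\mu\in\mathcal N$. Summing over $\bar W$ and $\bar R$ gives
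$$|E|\lesssim W_0^K\varepsilon^{-(k+2)}=\varepsilon^{-K/3-n}.$$

Let $g$ have cost $R\le R_\varepsilon$ and an optimal curve of width $W>W_0$. Split it by Lemma IV.4. Replacing $g$ by $g^{-1}$ if necessary, assume that the second piece is the longer one. Translate the junction to $e$, and let $(x,\mu)$ be the end of the second piece. Choose $\bar W\in[W,2W)$ and $\bar R\in[2R,4R)$. There is $g_2=(x,\mu')\in E$ with $\|\mu-\mu'\|_J\le\varepsilon\bar R$.

The range of each piece contains $0$ and has length at least $W/W_0$. It therefore contains a subinterval of $J$ of length at least $|J|/8$. By Lemma IV.2(a),(b), we can transfer the moment $\mu-\mu'$ from the second piece to the first at extra length $O(\varepsilon R)$. Thus $g=g_1g_2$ with $g_1\in L_n$ and, for a constant $C$,
$$c(g_1)+c(g_2)\le(1+C\varepsilon)R,\qquad c(g_1)\le\tfrac23R.$$

Induction on the cost now gives $d^E(g)\le(1+3C\varepsilon)c(g)$ whenever $c(g)\le R_\varepsilon$, because
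$$(1+3C\varepsilon)c(g_1)+c(g_2)\le(1+C\varepsilon+2C\varepsilon)R.$$
By Lemma II.5, $E$ $(1+O(\varepsilon))$-spans $L_n$. Rescaling $\varepsilon$ completes the proof. ∎

## V. Control Sets with Auxiliary States

The goals of Lemma IV.3 are reached by almost identical curves, yet each needs its own primitive. With auxiliary states, similar goals can share one reference curve. Their differences are then entered along the way, one binary digit at a time.

**Theorem V.1.** For the lattice $L_n$,
$$\varepsilon^{-(n-3)/16}\lesssim N_{\rm aux}(\varepsilon)\lesssim\varepsilon^{-n}\log(1/\varepsilon).$$

*Proof of the upper bound.* By Lemma II.5, it suffices to reach each goal $g=(x,\mu)$ of cost at most $R_\varepsilon$ within a factor $1+O(\varepsilon)$. Fix an optimal curve for each such goal. There are $\lesssim\varepsilon^{-(k+1)}$ goals whose curve has width at most one, and each receives its own primitive.

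For the other goals, round the width and the cost up to powers of two $\bar W\le\bar R$. Write $\mu=\sum z_j\beta_j$, with the $\beta_j$ based at $0$, so that $|z_j|\lesssim\bar R\bar W^j$. Put two goals in the same *class* if they agree in $\bar W$, $\bar R$, $x$ and every $\lfloor z_j/(\varepsilon\bar R\bar W^j)\rfloor$. The number of classes is
$$\lesssim\sum_{\bar W\le\bar R\le2R_\varepsilon}\bar W\,\varepsilon^{-(k+1)}\lesssim\varepsilon^{-n}.$$

Fix a class, and let $(x,\mu_0)$ be a member of least cost. List the vectors $\pm2^l\beta_j$ with $1\le2^l\le\varepsilon\bar R\bar W^j$ as $\nu_1,\dots,\nu_D$. Then $D\lesssim\log(1/\varepsilon)$. For each member $(x,\mu)$, binary expansion writes $\mu-\mu_0$ as the sum of a subset of this list. If $D=0$, the class has one member and one primitive suffices.

To $\nu_i=\pm2^l\beta_j$ assign the weight
$$w_i=\big(2^l/(\varepsilon\bar R\bar W^j)\big)^{1/(k+1)}.$$
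Summing geometric series gives $\sum w_i\lesssim1$. Also $\|\nu_i\|_I\lesssim w_i^{k+1}\varepsilon\bar R$ for $I=[-\bar W,\bar W]$.

The optimal curve of $(x,\mu_0)$ has range in $I$ and width above $\bar W/2$. Cut it into $D$ consecutive arcs so that the $i$th has width $\gtrsim w_i\bar W$. Let $e=h_0,h_1,\dots,h_D=(x,\mu_0)$ be the states at the cuts. For each $i$, add the two edges
$$(h_{i-1},\,h_i)\qquad\text{and}\qquad\big(h_{i-1},\,(0,\nu_i)h_i\big),$$
together with their translates by $L_n$. By Lemma IV.2(a),(b), the second edge costs more than the first by
$$\lesssim w_i^{-k}\|\nu_i\|_I\lesssim w_i\,\varepsilon\bar R.$$

Both edges end in the same orbit, so both choices remain available at the next stage. Choosing the second edge exactly at the digits of $\mu-\mu_0$ leads to $(x,\mu)$. The total cost is at most $c(x,\mu_0)+O(\varepsilon\bar R)\le(1+O(\varepsilon))\,c(x,\mu)$. Each class uses $O(\log(1/\varepsilon))$ orbits of edges. ∎

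*Proof of the lower bound.* Let an augmented control set of size $A$ $(1+\varepsilon)$-span $L_n$. Put $R=\lfloor(\eta/\varepsilon)^{1/(4k+3)}\rfloor$ for a small constant $\eta$. For each $g\in\mathcal G_R$, fix a path of cost at most $(1+\varepsilon)c(g)$ and realize its edges by optimal curves. The path has an edge of length at least one, or two vertices separated by a subpath of length in $[1,2]$. Call the corresponding pair of vertices the *witness* of $g$.

At most $2A$ orbits of vertices are incident to edges. By discreteness and cocompactness, any orbit has $O(1)$ points in any ball of radius two. The witnesses therefore lie in $\lesssim A^2$ orbits of pairs. Within one orbit, the first abscissa takes $O(R)$ values. We claim that the orbit and this abscissa determine $g$.

Suppose that they agree for $g=(R,\mu)$ and $g'=(R,\mu')$. The two witnessed subarcs then have the same moment, and run between the ends of the same interval $J$. By Lemma IV.3(b), $|J|\ge1/2$, their lengths are $\asymp|J|$, and their ranges lie within $O(1/R)$ of $J$. Apply (5) to both subarcs, and test against $p=F_g-F_{g'}$. Since $\varphi'\ge1$,
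$$|J|\max_Jp^2\lesssim\int_Jp\,\big(\varphi(F_g)-\varphi(F_{g'})\big)\,dx\lesssim\sqrt{\varepsilon R|J|}\,\max_J|p|.$$
Thus $|p|\lesssim\sqrt{\varepsilon R}$ on $J$, and $|p|\lesssim R^k\sqrt{\varepsilon R}$ on $[0,R]$. It follows that
$$\|\mu-\mu'\|_{[0,R]}\lesssim R^{k+1}\sqrt{\varepsilon R}\le\sqrt\eta\,R^{-k}.$$
For small $\eta$, Lemma IV.2(d) forces $\mu=\mu'$, which proves the claim.

Hence $R^K\lesssim A^2R$. This gives $A\gtrsim\varepsilon^{-(K-1)/(8k+6)}$, and $(K-1)/(8k+6)\ge(n-3)/16$. ∎

## VI. Extremal Examples

The following two examples show that the coefficients $1/4$ and $1$ in Theorem III.1 cannot be improved.

### A. The Planar Grid

For $\mathbb Z^2\subset\mathbb R^2$ we have $Q=2$. The classical Stern–Brocot subdivision gives $N(\varepsilon)\lesssim\varepsilon^{-Q/4}\log(1/\varepsilon)$, as follows.

Start from the four quadrants. Whenever a cone spanned by a lattice basis $(v,w)$ has angle above $\sqrt\varepsilon$, split it along $v+w$. Every lattice vector in a final cone is a nonnegative integer combination of its generators, with stretch at most $1/\cos\sqrt\varepsilon\le1+\varepsilon$.

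The sine of the angle is $1/(|v||w|)$, so every split basis has $|v||w|\lesssim\varepsilon^{-1/2}$. Given the shorter vector $v$, there are $\lesssim\varepsilon^{-1/2}/|v|^2$ choices of $w$. Summing over $|v|\lesssim\varepsilon^{-1/4}$ proves the bound.

### B. A Chained Form with Additional Holonomic Coordinates

**Theorem VI.1.** The lattice $L_4\times\mathbb Z^d$, with the product metric, has $Q=d+7$ and $N(\varepsilon)\gtrsim\varepsilon^{-(Q-7)}$.

The proof uses the rigidity of abnormal lines, in the spirit of Montgomery [20].

*Proof.* We first construct states of $L_4$ of arbitrarily large cost for which every detour through a third lattice state costs a fixed amount. Put $w=x-\frac12$ and $F=1-bw^2$, and let $0<\xi<1/4$. Consider the curve from $x=0$ to $x=1$ that has slope $\varphi(F)$ for $|w|\ge\xi$ and is horizontal for $|w|<\xi$, apart from an upward vertical segment at $w=0$. It has $\mu(w)=0$, and $V=\mu(w^2)\asymp b^{-1/2}$ uniformly in $\xi$ for $b\le1/25$.

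By continuity, $V$ is an even integer for some $b\in[b_0,1/25]$, where $b_0>0$ does not depend on $\xi$. Adjust the vertical segment so that $H=\mu(1)$ is any large multiple of $8$. Then $\mu(x)=H/2$ and $\mu\big(\binom x2\big)=(V-H/4)/2$ are integers. So $g=(1,\mu)\in L_4$, and $c(g)=H+O(1)$.

Let $v=(\sqrt{1-F^2},F)$ and $\ell_0=H-bV+\int_0^1\sqrt{1-F^2}\,dx$. A curve to $g$ that stays in $|w|\le b^{-1/2}$ has length
$$\ell_0+\int\big(1-\langle u,v\rangle\big)\,ds,$$
where the integrand is nonnegative. In particular, $c(g)\le\ell_0+2\xi$.

Suppose that such a curve visits a third lattice state with $x\le0$. Its initial subarc has length $\gtrsim1$ and satisfies $\int\sqrt{1-F^2}\,dx\le0$. This subarc contributes at least $\int(1-F)\,ds\gtrsim b_0$ to the integral. The case $x\ge1$ is symmetric.

If instead a curve reaches $\max|w|=M>b^{-1/2}\ge5$, use the polynomial $1-w^2/M^2$ in place of $F$. The length is then at least
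$$H-V/M^2+\int\frac{|w|}M\,|dx|\ \ge\ H-bV+2\ \ge\ \ell_0+1.$$
Fixing $\xi$ small, we obtain $c_0>0$, independent of $H$, such that every detour costs at least $c(g)+c_0$.

Now put $R=c(g)$, and take $z\in\mathbb Z^d$ with $|z|\le R$. The goal $(g,z)$ costs $\sqrt{R^2+|z|^2}$. A detour through $(h,z')$ with $h\notin\{e,g\}$ costs at least $\sqrt{(R+c_0)^2+|z|^2}$, an excess of at least $c_0/\sqrt2$. A detour through $(e,z')$ with $z'\ne0$ costs at least $|z'|+\sqrt{R^2+|z-z'|^2}$, an excess of at least $1-1/\sqrt2$ by convexity. The case $h=g$ is symmetric.

When $R$ is a small constant multiple of $1/\varepsilon$, all these $\gtrsim R^d$ goals must therefore be primitives. ∎

## VII. Conclusions and Future Work

For a fixed lattice in a Carnot group with at least two inputs, the exponent of a minimal $(1+\varepsilon)$-spanning control set is within a factor of four of the Hausdorff dimension. For the chained form and its unit lattice, the exponent is $n^2/6+O(n)$. These bounds apply to the optimum itself, so no algorithm for the MTSCS problem can avoid them. A different lattice design can: auxiliary states preserve the guarantee between all original states and reduce the exponent to $\Theta(n)$. The bounds above give a polynomial saving for every $n\ge9$.

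Several questions remain open. The linear term in Theorem IV.1 and the coefficient of $n$ in Theorem V.1 are not determined. For $n=3$, the exponent of $N(\varepsilon)$ is only shown to lie between $1$ and $10/3$. The example attaining $Q/4$ is holonomic, and we do not know whether a nonholonomic group attains it. Finally, the construction of Section V relies on the linearity of the moment constraints, and it is open whether auxiliary states give an exponent linear in the number of states for every Carnot group.
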